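\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{A Short Proof of the Compatibility Theorem for $N$-Player Games with Exploratory Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Liu's compatibility theorem for entropy-regularized $N$-player stochastic differential games. The theorem says that the Gibbs responses are the full conditionals of one joint law exactly when their cross-partials agree and the associated potential is normalizable. We build the potential by adding one player at a time, and check each step by a single substitution. The proof uses neither the Poincar\'e lemma nor any comparison of paths or orderings. It also covers vector actions and does not need simple connectivity. For incompatible responses, the same recursion gives Liu's quadratic Kullback--Leibler bound with the constant $16$ lowered to $1/128$. This constant is optimal over smooth conditional densities for every $N\ge2$.
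\end{abstract}

\section{Introduction}\label{sec:intro}

In the exploratory approach to continuous-time control \cite{WZZ20,JZ23}, an entropy bonus turns the optimal action into a Gibbs density. Liu \cite{Liu26} applies this approach to games in which each of $N$ players reacts to the current actions of the others. The reactions are conditional densities, and an equilibrium is a joint law having all of them as its full conditionals. The main theorem of that paper, Theorem~7 with its Hamiltonian form Theorem~8, characterizes the existence of such a law and shows that it is unique. Its one substantial step is to pass from cross-partial identities, each involving two players, to a potential shared by all $N$.

That step is classical, both for conditional distributions \cite{ArnoldPress89,WangIp08} and for potential games \cite[Thm.~4.5]{MS96}, and there are two usual ways to take it. The first, followed in \cite{Liu26} and \cite[Thm.~2]{AND24}, is the Poincar\'e lemma. Written out, it defines the potential by line integrals and differentiates under the integral sign. On a general simply connected domain it needs a homotopy argument as well.

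The second way sums increments along paths that change one coordinate at a time. This gives the formula of Brook and Besag \cite{Brook64,Besag74}, and the work lies in showing that the sum is independent of the path or of the order of the players; see \cite[Thm.~2.8]{MS96} and \cite{HobertCasella98,DN01}. Fern\'andez and Maillard \cite{FM06}, in a more general setting, add one site at a time by a recursion involving integrals, and their induction also establishes independence of the order.

The shortest earlier argument we know is that of Hwang and Rey-Bellet \cite[Props.~1--3]{HRB16}. They note that the identity for players $i$ and $j$ splits the difference of their payoffs into a function free of $u^i$ and a function free of $u^j$. This settles the case $N=2$. For $N\ge3$ the pieces depend on the pair, whereas their Proposition~1 requires one family of pieces for all pairs. The arXiv version does not spell out how to obtain such a family.

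We start from the same observation and complete it with the recursion
\[
\Phi_k=h^k+(\Phi_{k-1}-h^k)\big|_{u^k=a},
\]
where $h^k$ is the log-density of player $k$ and $a$ is a fixed action. The new function has the right derivative in $u^k$ by construction. The cross-partial identities say that its derivatives in $u^1,\dots,u^{k-1}$ have not changed. This is the entire existence argument, and it involves no integral and only one ordering of the players.

The ingredients are not new. Unrolled, the recursion is the Brook--Besag formula, and induction on the number of variables is a textbook route to the Poincar\'e lemma \cite[Thms.~10.38--10.39]{Rudin76}. Our contribution is the verification: since $h^k$ is already a primitive in the direction $u^k$, the induction step reduces to one line. The same step, with an error term, also proves the approximate realization theorem \cite[Thm.~16]{Liu26} with the best constant.

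Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:problem} recalls the model and proves the main theorem. Section~\ref{sec:analysis} derives the Hamiltonian form and the approximate version, and Section~\ref{sec:concluding} closes with some comments. No result of \cite{Liu26} is used in any proof.

\section{Preliminaries}\label{sec:prelim}

Each player has the action set $U\subset\mathbb R^m$. We assume that its interior $O$ is nonempty and connected and that $U\setminus O$ is a null set. Intervals, which are the setting of the compatibility results in \cite{Liu26}, have these properties. Unless stated otherwise, functions are considered on $O^N$.

For $u=(u^1,\dots,u^N)$, we write $u^{-i}$ for the entries other than $u^i$ and $\partial_i$ for the gradient in $u^i$. When $m>1$, identities between second derivatives are read component by component. A function is \emph{$i$-free} if it does not depend on $u^i$. As $O$ is connected, a $C^1$ function $F$ is $i$-free exactly when $\partial_iF=0$. A function that is $i$-free for every $i$ is constant, as one sees by changing one entry at a time.

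Fix $a\in O$, and let $E_k$ substitute $a$ for the $k$th entry:
\[
E_kF(u):=F(u^1,\dots,u^{k-1},a,u^{k+1},\dots,u^N).
\]
Then $E_kF$ is $k$-free, it equals $F$ if $F$ is $k$-free, and $\partial_iE_kF=E_k\partial_iF$ for $i\ne k$.

\section{Problem Formulation}\label{sec:problem}

\subsection{The Time-Local Response}

Fix a time and a state $(t,x)$, and omit them from the notation. In \cite{Liu26}, player $i$ has an exploration weight $\gamma^i>0$ and computes a value $v^i$ with the other actions frozen at $u^{-i}$. Inserting the spatial derivatives of $v^i$ in the player's Hamiltonian gives a function $H_v^i(u)$ of the action profile. The response is
\begin{align}\label{eq:gibbs}
\pi^i(u^i\mid u^{-i})=\frac{\exp\{H_v^i(u)/\gamma^i\}}{\int_U\exp\{H_v^i(z,u^{-i})/\gamma^i\}\,dz},
\end{align}
where the denominator is assumed finite. We need nothing else about the dynamics. Put
\[
h^i(u):=\log\pi^i(u^i\mid u^{-i}).
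\]

The equilibrium notion is that of \cite[Def.~6]{Liu26}.

\begin{definition}
A \emph{time-local conditional equilibrium} is a positive probability density on $U^N$ whose $i$th full conditional equals $\pi^i$ almost everywhere, for every $i$. A \emph{potential} is a $C^1$ function $\Phi$ with $\partial_i\Phi=\partial_ih^i$ for every $i$, that is, a primitive of $\omega=\sum_i\partial_ih^i\cdot du^i$. It is \emph{normalizable} if $\int e^{\Phi}du<\infty$.
\end{definition}

\subsection{Construction of the Potential}

Define $\Phi_0:=0$ and
\begin{align}\label{eq:rec}
\Phi_k:=h^k+E_k(\Phi_{k-1}-h^k),\qquad k=1,\dots,N.
\end{align}
Step $k$ fits player $k$ without disturbing the earlier players.

\begin{lemma}\label{lem:rec}
Let $h^1,\dots,h^N\in C^1(O^N)$, and suppose that
\begin{align}\label{eq:free}
\partial_i(h^i-h^j)\ \text{ is $j$-free whenever } i\ne j.
\end{align}
Then $\partial_i\Phi_k=\partial_ih^i$ for all $i\le k$. In particular, $\Phi_N$ is a potential.
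\end{lemma}

\begin{proof}
Use induction on $k$. The case $i=k$ holds because the last term of \eqref{eq:rec} is $k$-free. For $i<k$, the induction hypothesis and then \eqref{eq:free} give
\[
\partial_i\Phi_k=\partial_ih^k+E_k\partial_i(h^i-h^k)=\partial_ih^k+\partial_i(h^i-h^k)=\partial_ih^i.\qedhere
\]
\end{proof}

\subsection{Time-Local Conditional Equilibrium}

The next statement contains \cite[Thm.~7]{Liu26}. The identities in its first two conditions may be read either at every point of $O^N$ or almost everywhere.

\begin{theorem}\label{thm:main}
Let $\pi^1,\dots,\pi^N$ be positive conditional densities of class $C^2$ on $O^N$. A potential exists if and only if
\begin{align}\label{eq:cross}
\partial_j\partial_ih^i=\partial_i\partial_jh^j,\qquad i\ne j,
\end{align}
and it then equals $\Phi_N$ up to an additive constant. Moreover, each of the following conditions implies the other two.
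\begin{enumerate}
\item There is a time-local conditional equilibrium. In other words, some positive integrable $\psi$ satisfies
\[
\pi^i(u^i\mid u^{-i})=\frac{\psi(u)}{\int_U\psi(z,u^{-i})\,dz}\qquad\text{for every }i.
\]
\item There are positive $i$-free functions $\phi^i$ such that the products $\pi^i\phi^i$ all equal one integrable function $\psi$.
\item The identities \eqref{eq:cross} hold and the potential is normalizable.
\end{enumerate}
In that case the equilibrium is unique, and its density is proportional to $e^{\Phi_N}$.
\end{theorem}

\begin{proof}
By the symmetry of second derivatives, \eqref{eq:cross} reads $\partial_j\partial_i(h^i-h^j)=0$, which is \eqref{eq:free}. It therefore makes $\Phi_N$ a potential, by Lemma~\ref{lem:rec}. Conversely, a potential has a $C^1$ gradient, and the symmetry of its Hessian is \eqref{eq:cross}. The difference of two potentials is $i$-free for every $i$, hence constant.

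$(1)\Leftrightarrow(2)$. Given (1), take the denominator as $\phi^i$. Given (2), integrating $\psi=\pi^i\phi^i$ over $u^i$ shows that $\phi^i$ is that denominator.

$(3)\Rightarrow(2)$. Take $\psi=e^{\Phi_N}$ and $\phi^i=e^{\Phi_N-h^i}$, which is $i$-free.

$(2)\Rightarrow(3)$ and uniqueness. For $i\ne j$, put $d:=h^i-h^j=\log\phi^j-\log\phi^i$. Since $\phi^i$ is $i$-free and $\phi^j$ is $j$-free,
\begin{align}\label{eq:four}
d(u^i,u^j)-d(w^i,u^j)=d(u^i,w^j)-d(w^i,w^j)
\end{align}
for $u,w\in O^N$, the entries not shown being those of $u$. Differentiating in $u^i$ gives \eqref{eq:free}, so \eqref{eq:cross} holds and $\Phi_N$ is a potential. Now
\begin{align}\label{eq:unique}
\log\psi-\Phi_N=\log\phi^i+(h^i-\Phi_N)
\end{align}
is $i$-free for every $i$. Thus $\psi$ is a constant multiple of $e^{\Phi_N}$, which gives both normalizability and uniqueness.

Finally, suppose that (2) is known only outside a null set. By Fubini's theorem, for almost every pair $(u,w)$ this set misses all points of $\prod_k\{u^k,w^k\}$. For these pairs \eqref{eq:four} holds, and by continuity it holds for all pairs. For the same pairs, changing one entry at a time in \eqref{eq:unique} shows that $\log\psi-\Phi_N$ has equal values at $u$ and $w$. It is therefore constant almost everywhere, and the conclusion stands.
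\end{proof}

Simple connectivity was not used. If $U$ is a planar annulus, for example, the Poincar\'e lemma fails on $O^N$ but the theorem applies. Hence the additional condition on periods mentioned after \cite[Thm.~7]{Liu26} is automatic on product domains. This fact can also be deduced from the four-cycle criterion \cite[Thm.~2.8]{MS96}.

\section{Compatibility Analysis}\label{sec:analysis}

\subsection{Hamiltonian Cross-Partial Criterion}

Rewriting Theorem~\ref{thm:main} in terms of the Hamiltonians gives Theorem~8 and Proposition~9 of \cite{Liu26}. For $0\le k\le N$, let $u^{[k]}:=(u^1,\dots,u^k,a,\dots,a)$.

\begin{theorem}\label{thm:ham}
Let the responses \eqref{eq:gibbs} be $C^2$ on $O^N$. The identities
\begin{align}\label{eq:crossH}
\frac1{\gamma^i}\partial_j\partial_iH_v^i=\frac1{\gamma^j}\partial_i\partial_jH_v^j,\qquad i\ne j,
\end{align}
hold if and only if some $\Phi$ satisfies $\partial_i\Phi=\partial_iH_v^i/\gamma^i$ for every $i$. One may then take
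\begin{align}\label{eq:brook}
\Phi(u)=\sum_{k=1}^N\frac{H_v^k(u^{[k]})-H_v^k(u^{[k-1]})}{\gamma^k}.
\end{align}
An equilibrium exists if and only if \eqref{eq:crossH} holds and $\Phi$ is normalizable. For compact $U$, normalizability holds whenever $\Phi$ extends continuously to $U^N$ or the $H_v^k$ are bounded.
\end{theorem}

\begin{proof}
By \eqref{eq:gibbs}, $h^i-H_v^i/\gamma^i$ is $i$-free. Hence $\partial_ih^i=\partial_iH_v^i/\gamma^i$, so \eqref{eq:crossH} is \eqref{eq:cross} and Theorem~\ref{thm:main} gives both equivalences. For the same reason, \eqref{eq:rec} reads
\[
\Phi_k=E_k\Phi_{k-1}+(H_v^k-E_kH_v^k)/\gamma^k,
\]
which unrolls to \eqref{eq:brook}. In the last assertion, $e^\Phi$ is a bounded function on a set of finite measure.
\end{proof}

If all weights equal $\gamma$ and the game with payoffs $H_v^i$ has an exact potential $P$, then $P/\gamma-\Phi$ is $i$-free for every $i$. The equilibrium, when it exists, is then proportional to $e^{P/\gamma}$.

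\begin{remark}
The continuity proviso for compact $U$ is the one made after \cite[Thm.~7]{Liu26}, and some control at the boundary is necessary. On $U=[0,1]$, the two conditionals proportional to $(u^1+u^2)^{-2}$ are smooth on $O^2$ and satisfy \eqref{eq:cross}, but this function is not integrable on $U^2$. On the other hand, if $U$ is an interval and the $\pi^i$ are positive and continuous on $U^N$, then \eqref{eq:rec} defines $\Phi_N$ continuously on $U^N$. Under condition (3) of Theorem~\ref{thm:main}, the identities in (1) and (2) then hold on the boundary too.
\end{remark}

\subsection{Approximate Joint Realization}

Let $U$ now be a compact interval of length $|U|$. Suppose that $\pi^i(\cdot\mid u^{-i})$ is proportional to $\exp\{q^i(\cdot,u^{-i})/\gamma^i\}$, where $q^i\in C^2(U^N)$. This covers the optimal $q$-functions in \cite[Thm.~16]{Liu26}, which by definition differ from $H_v^i$ by $i$-free terms. The compatibility gaps are
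\[
\Delta^{ij}:=\frac1{\gamma^i}\partial_j\partial_iq^i-\frac1{\gamma^j}\partial_i\partial_jq^j,\qquad i\ne j.
\]
When the gaps are small, each step of the recursion disturbs the earlier players only slightly.

\begin{theorem}\label{thm:approx}
Suppose that $|\Delta^{ij}|\le\varepsilon$ on $U^N$ for all $i\ne j$. Then there is a positive joint density whose full conditionals $\hat\pi^i$ satisfy, for every $i$ and $u^{-i}$,
\begin{align}\label{eq:KL}
\KL\big(\hat\pi^i(\cdot\mid u^{-i})\,\big\|\,\pi^i(\cdot\mid u^{-i})\big)\le\frac{(N-1)^2\varepsilon^2|U|^4}{128}.
\end{align}
\end{theorem}

\begin{proof}
Let $a$ be the midpoint of $U$, and run \eqref{eq:rec} with $\ell^k:=q^k/\gamma^k$ in place of $h^k$. We have $\partial_i(\Phi_i-\ell^i)=0$, and for $k>i$,
\[
\partial_i(\Phi_k-\ell^i)=E_k\partial_i(\Phi_{k-1}-\ell^i)+(I-E_k)\partial_i(\ell^k-\ell^i),
\]
where $I$ is the identity. Since $\partial_k\partial_i(\ell^k-\ell^i)=-\Delta^{ik}$, the mean value theorem bounds the last term by $\varepsilon|U|/2$ in absolute value. Hence
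\[
|\partial_i(\Phi_N-\ell^i)|\le(N-i)\varepsilon|U|/2.
\]
Taking the players in the reverse order gives a second function, for which the bound is $(i-1)\varepsilon|U|/2$. The average $\Psi$ of the two satisfies $|\partial_i(\Psi-\ell^i)|\le(N-1)\varepsilon|U|/4$ for every $i$.

Take the joint density proportional to $e^\Psi$, and fix $i$ and $u^{-i}$. Then $\hat\pi^i\propto e^g\pi^i$, where $g:=(\Psi-\ell^i)(\cdot,u^{-i})$ takes its values in an interval of length
\[
\eta:=(N-1)\varepsilon|U|^2/4.
\]
Put $\Lambda(s):=\log\int_Ue^{sg}\pi^i\,du^i$. Then $\Lambda''(s)$ is the variance of $g$ under the density proportional to $e^{sg}\pi^i$, so it is at most $\eta^2/4$. As $\Lambda(0)=0$,
\[
\KL(\hat\pi^i\|\pi^i)=\Lambda'(1)-\Lambda(1)=\int_0^1s\Lambda''(s)\,ds\le\eta^2/8.\qedhere
\]
\end{proof}

With $\delta=2(N-1)\varepsilon|U|^2$, the right-hand side of \eqref{eq:KL} is $\delta^2/512$. For every $\delta\ge0$ this is at most $(e^\delta-1)^2$ and at most $16(N-1)^2\varepsilon^2|U|^4$, the two bounds in \cite[Thm.~16]{Liu26}. Applying \eqref{eq:KL} at each $(t,x)$ thus gives the first part of that theorem, and multiplying by $\gamma^i$ and taking the supremum gives the second.

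The variance estimate above is the standard argument for Hoeffding's lemma \cite{Hoeffding63}. The value of $\eta$ can also be reached with the radial integrals used for $\alpha$-potential games; see \cite{GLZ24} and \cite[Thm.~2.1]{GWZ26}.

No other choice of joint density gives a smaller universal constant. For $U=[-1,1]$, the bound \eqref{eq:KL} equals $(N-1)^2\varepsilon^2/8$.

\begin{proposition}\label{prop:sharp}
Let $N\ge2$, $U=[-1,1]$ and $0<r<1$. For all sufficiently small $\varepsilon>0$ there are smooth $q^i$ with $|\Delta^{ij}|=\varepsilon$ such that the conditionals $\hat\pi^i$ of every positive joint density $\psi$ satisfy
\[
\kappa:=\max_i\,\operatorname*{ess\,sup}_{u^{-i}}\KL(\hat\pi^i\|\pi^i)\ge r^6(N-1)^2\varepsilon^2/8.
\]
\end{proposition}

\begin{proof}
We identify densities with the measures they define. Let $B_+=[r,1]$ and $B_-=[-1,-r]$. Choose a smooth, even, positive density $\rho$ on $U$ with $\rho(B_\pm)>r/2$, and set
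\[
q^i(u):=\gamma^i\big(\log\rho(u^i)+b^iu^i\big),\qquad
b^i:=\frac\varepsilon2\Big(\sum_{j<i}u^j-\sum_{j>i}u^j\Big).
\]
Then $\Delta^{ij}=\varepsilon\operatorname{sgn}(i-j)$.

Suppose that some $\psi$ violates the claim. Pinsker's inequality states that $\|p-p'\|_{L^1}^2\le2\KL(p\|p')$ for probability densities $p,p'$ \cite[Lemma~2.5]{Tsybakov09}. Hence, for almost every $u^{-i}$,
\[
\|\hat\pi^i-\pi^i\|_{L^1}\le\sqrt{2\kappa}<r^3(N-1)\varepsilon/2.
\]
If $\varepsilon$ is small in terms of $N$, $r$ and $\rho$, both $\pi^i$ and $\hat\pi^i$ therefore give mass at least $r/2$ to each of $B_\pm$. The logarithm is $(2/r)$-Lipschitz on $[r/2,\infty)$ and the sets $B_\pm$ are disjoint, so
\begin{align}\label{eq:odds}
\Big|\log\frac{\hat\pi^i(B_+)}{\hat\pi^i(B_-)}-\log\frac{\pi^i(B_+)}{\pi^i(B_-)}\Big|<r^2(N-1)\varepsilon.
\end{align}

Fix a sign $s$, and let $u^j\in B_s$ for $j<i$ and $u^j\in B_{-s}$ for $j>i$. Then $sb^i\ge r(N-1)\varepsilon/2$. Since $\rho$ is even, every $z\in B_s$ satisfies
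\[
\log\frac{\pi^i(z\mid u^{-i})}{\pi^i(-z\mid u^{-i})}=2b^iz\ge r^2(N-1)\varepsilon.
\]
With \eqref{eq:odds}, this gives $\hat\pi^i(B_s)>\hat\pi^i(B_{-s})$ for almost every such $u^{-i}$. Integrating against the marginal of $u^{-i}$ yields
\[
\psi\big(B_s^{\,i}\times B_{-s}^{\,N-i}\big)>\psi\big(B_s^{\,i-1}\times B_{-s}^{\,N-i+1}\big),\qquad i=1,\dots,N,
\]
where the exponents denote Cartesian powers. Thus $\psi(B_s^N)>\psi(B_{-s}^N)$ for both signs $s$, which is impossible.
\end{proof}

This shows optimality in the class covered by Theorem~\ref{thm:approx}. We do not claim that these particular $q^i$ come from a controlled diffusion.

\section{Concluding Remarks}\label{sec:concluding}

The Poincar\'e lemma has to produce a primitive for an arbitrary closed form. The compatibility problem asks for less, because the domain is a product and each player supplies a primitive along one factor. These primitives only have to be fitted together, and the substitution in \eqref{eq:rec} does so.

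All the arguments take place at a fixed $(t,x)$ and use only the Gibbs form of the responses. They therefore apply unchanged to the stationary discounted responses of \cite[Sec.~5]{Liu26}. The martingale and learning results of that paper concern one player at a time and are not treated here.

\end{document}
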